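# ADAPTIVE ESTIMATION UNDER UNKNOWN SAMPLING BIAS WHEN CENSORING DEPENDS ON THE REMAINING LIFETIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For lifetimes sampled through a Lexis diagram with unknown bias, we let the censoring depend arbitrarily on the remaining lifetime, provided that, given the latter, it does not depend on the birth date. Suppose that the lifetime density is continuous and positive and that early deaths have some chance of being recorded. We show that the hazard rate is then identifiable on every interval of entry ages on which it is not constant. For the time-window study, we assume known two-sided bounds on the entry density, the recording probability and the hazard, and a known Lipschitz bound on the hazard. The minimax risk for the hazard and the density, over Hölder balls of order $\alpha\ge1$, is then of order $n^{-2\alpha/(2\alpha+1)}+\min\{1,1/(n\kappa^2)\}$, where $\kappa$ is a small lower bound on the distance to the exponential laws. A penalized projection estimator attains this rate without knowing $\alpha$ or $\kappa$. No smoothness is required of the bias or of the censoring.

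AMS Classification: 62G07; 62N01; 62G20.
**Keywords.** Adaptive estimation. Biased data. Dependent censoring. Hazard rate. Identifiability. Lexis diagram. Minimax rate.

## 1. Introduction

We observe $n$ lifetimes which have been selected with an unknown bias and then right-censored, and we wish to recover the hazard rate $\lambda$ and the density $f$ of the underlying population. The new feature is that the censoring may depend on the lifetime, in a way that is not modelled.

People often leave a study because their death is approaching. Without further structure, this makes the lifetime distribution unidentifiable (Tsiatis (1975), Peterson (1976)). Identifiability has been restored by assuming a known copula (Zheng & Klein (1995)), a parametric copula with parametric margins (Czado & Van Keilegom (2023)), a regression structure (Heckman & Honoré (1989)) or, recently, an unknown Archimedean copula together with an excluded covariate (Tedesco (2026)).

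Selection bias is usually regarded as a separate difficulty. Brunel, Comte & Guilloux, hereafter [BCG], describe it in the Lexis diagram, following Keiding (1990) and Lund (2000). They obtain adaptive estimators with the usual rate $n^{-2\alpha/(2\alpha+1)}$ although the bias is unknown. Their censoring time is counted from the inclusion in the study, and it is independent of the lifetime and of the age at inclusion.

In that model, censoring and mortality run on two different clocks, and the biased sampling shifts one clock against the other. *Can this shift replace the assumption of independent censoring?* To our knowledge, this question has not been considered.

We assume only that the probability of recording a death is an unknown function $\pi(r)$ of the time $r$ from inclusion to death. The answer is then positive, unless the hazard is constant over the entry ages. The reason is that the data determine $\lambda$ twice: once up to a multiplicative constant, and once up to an additive constant. A nonconstant function is determined by these two pieces of information. Moreover, both are obtained by bounded linear operations on a log-density. Under the conditions of Section 3.1, and away from the exponential laws, the rate of [BCG] is therefore preserved and the distribution function is estimated at rate $\sqrt n$. We also determine the exact order of the loss near the exponential laws.

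Several earlier ideas are related to ours.

- Our assumption makes the birth date an instrument for outcome-dependent selection, as in Tang *et al.* (2003) and D'Haultfœuille (2010). The first of these works uses a parametric outcome model. The second needs a completeness condition and leads to an ill-posed equation. We need neither. Completeness fails here for every Gamma law with integer shape, because the functions $f(a+\cdot)$ then span a finite-dimensional space.
- The recorded deaths follow an age-period-cohort model, whose linear trend is well known to be unidentified (Holford (1983)). Densities of this form, with smooth factors and an identifying constraint, are estimated by Lee *et al.* (2015) and Mammen *et al.* (2021). Here two of the three factors are merely measurable, and no constraint is put on the trend.
- Our last step resembles the growth balance method for incomplete death registration. That method requires a stable population (Brass (1975)) or two censuses (Hill (1987)).

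Model selection follows Barron *et al.* (1999) and [BCG]. We also use one-step corrections with sample splitting, as in Bickel (1982).

Section 2 presents the model and the identifiability theorem. Section 3 defines the estimators and gives matching upper and lower risk bounds. Section 4 works out an example, and Section 5 contains the proofs.

## 2. Bias and censoring model

### 2.1. The sampling model.

Births form a Poisson process with unknown intensity $\varphi$. The lifetimes are independent of the births and i.i.d., with density $f$, survival function $\bar F=1-F$, hazard rate $\lambda=f/\bar F$ and cumulative hazard $\Lambda=-\log\bar F$. Given a Borel set $\mathcal S$ of the Lexis diagram, an individual born at time $\sigma$ is included at age
$$a_{\mathcal S}(\sigma)=\inf\{y\ge0:(\sigma+y,y)\in\mathcal S\},$$
if he or she is still alive at that age.

Given their number $n$, the included individuals are i.i.d., with the following law (see [BCG], Section 2.3). The birth date has a density proportional to $\varphi(\sigma)\bar F(a_{\mathcal S}(\sigma))$. Put $A=a_{\mathcal S}(\sigma)$. Given $\sigma$, the remaining lifetime $R$ has density $r\mapsto f(A+r)/\bar F(A)$.

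A change in $F$ can be compensated by a change in $\varphi$. The law of $\sigma$ is thus a free parameter.

### 2.2. Censoring.

Let $C\ge0$ be the time from inclusion to censoring, and let $\delta=\mathbb 1\{R\le C\}$. We observe $n$ independent copies of $(\sigma,R\wedge C,\delta)$. Throughout the paper, we assume that
$$\mathbb P(\delta=1\mid\sigma,R)=\pi(R)\tag{1}$$
for an unknown measurable function $\pi$.

Condition (1) holds whenever $C$ and $\sigma$ are independent given $R$. The independent censoring of [BCG] corresponds to $\pi(r)=\mathbb P(C\ge r)$. More generally, the rate of dropping out after a time $s$ in the study may be any function of $s$ and of the time $R-s$ left to live. Every function $\pi$ with values in $[0,1]$ can occur: draw $\delta$ according to (1) and put $C=\delta R$. What (1) excludes is a direct effect of age on censoring; see Remark 3.1.

If $G$ denotes the law of $A$, then
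$$\mathbb P(A\in da,\ R\in dr,\ \delta=1)=\pi(r)\,\frac{f(a+r)}{\bar F(a)}\,G(da)\,dr.\tag{2}$$

### 2.3. Identifiability.

The next result holds for any set $\mathcal S$.

**Theorem 2.1.** *Consider lifetime densities that are continuous and positive on $(0,\infty)$. Assume that the support of $G$ contains a bounded interval $I=(a_0,a_1)$, and that $\pi>0$ a.e. on $(0,\Delta)$, where $0<\Delta\le\infty$.*

*1) If $\lambda$ is not constant on $I$, then the law of $(A,\delta,\delta R)$ determines $\lambda$ on $(a_0,a_1+\Delta)$ and $\pi$ a.e. on $(0,\Delta)$.*

*2) Suppose that $\lambda=\lambda_0$ is constant on $I$, that $G$ is carried by $[a_0,a_1]$, that $\pi=0$ beyond $\Delta<\infty$ and that $\sup\pi<1$. Then, for every $t$ close enough to $0$, some model with hazard $\lambda_0+t$ on $I$ gives the same law to $(\sigma,\delta,\delta R)$. If $C=\delta R$ in both models, all the observations have the same law.*

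The exception in 2) needs both difficulties at once. With independent censoring, the Nelson–Aalen estimator applies. With a known bias, the entry ages reveal $\bar F$ up to a factor.

## 3. Estimation procedure

### 3.1. Assumptions on the model.

We now consider the time-window study $\mathcal S=[t_1,t_2]\times\mathbb R_+$, with $d=t_2-t_1>0$. Put $U=t_1-\sigma\ge-d$, so that $A=U_+=\max(U,0)$, and let $g$ be the density of $U$. As in [BCG], we estimate on the age interval $[0,1]$.

Fix known constants $B\ge2+d$, $\Delta\in(0,1]$ and $\beta\in[0,1]$. We assume:

- **(A1)** $B^{-1}\le g\le B$ on $[-d,1]$.
- **(A2)** $\pi(r)\ge B^{-1}$ and $1-\pi(r)\le Br^\beta$ for $0<r\le\Delta$.
- **(A3)** On $[0,1+\Delta]$, $\lambda$ is $B$-Lipschitz and $B^{-1}\le\lambda\le B$.

The main case is $\beta=0$, in which the second part of (A2) is empty. The case $\beta=1$ covers bounded dropout rates.

We measure the distance to the exponential laws by
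$$\kappa(\lambda)=\min_{s\in\mathbb R}\Big(\int_0^1(\Lambda(x)-sx)^2dx\Big)^{1/2}=\|\Pi\Lambda\|,$$
where $\Pi$ is the orthogonal projection of $\mathbb L^2([0,1])$ onto the orthogonal complement of the function $x\mapsto x$.

Norms and scalar products are those of $\mathbb L^2([0,1])$ or of $\mathbb L^2(D)$, where $D=[-d,1]\times[0,\Delta]$. Unless otherwise stated, the constants in $\lesssim$ and $O(\cdot)$ depend only on $B$, $d$, $\Delta$ and the penalty constant introduced below.

### 3.2. Projection spaces and inversion formulas.

Let $S_m$ be the space of polynomials of degree less than $m$ on $[0,1]$, and let $P_m$ be the orthogonal projection onto $S_m$. By Jackson's theorem, $\|t-P_mt\|$ is at most a constant times $m^{-\alpha}$, uniformly over any Hölder ball of order $\alpha$ (DeVore & Lorentz (1993), Chapter 7).

On $D$, the recorded deaths have the sub-density
$$p(u,r)=g(u)\pi(r)e^{\theta(u,r)},\qquad\theta(u,r)=\log\lambda(u_++r)-\Lambda(u_++r)+\Lambda(u_+).\tag{3}$$
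Let $\omega(a)=6a(1-a)$ and $\eta(r)=\omega(r/\Delta)/\Delta$, and define
$$c=\exp\int_0^1\omega\log\lambda,\qquad\psi=\log(\lambda/c),\qquad K(x)=\Lambda(x)-x\int_0^1\omega\Lambda'.$$
Thus $\psi$ describes $\lambda$ up to a factor, and $K'$ describes $\lambda$ up to an additive constant.

For $y\in\mathbb L^2(D)$, put
$$z(u,r)=y(u,r)-\int_0^1y(a,r)\omega(a)\,da-\int_0^r\!\!\int_0^1y(a,s)\omega'(a)\,da\,ds,\qquad z_0(r)=\frac1d\int_{-d}^0z(u,r)\,du.$$
Then define, for $x\in[0,1]$,
$$\mathcal Ky(x)=\int_0^\Delta[z(x,r)-z_0(r)]\eta(r)\,dr+\int_0^x\!\!\int_0^\Delta z(a,r)\eta'(r)\,dr\,da,$$
$$\mathcal Ty(x)=\mathcal Ky(x)+\begin{cases}z_0(x)&\text{if }x\le\Delta,\\[2pt]\dfrac1\Delta\displaystyle\int_0^\Delta[z(x-r,r)-\mathcal Ky(x-r)]\,dr&\text{if }x>\Delta.\end{cases}$$

**Proposition 3.1.** *The operators $\mathcal K$ and $\mathcal T$ are linear and bounded from $\mathbb L^2(D)$ to $\mathbb L^2([0,1])$. Under (A3), if $y(u,r)=\theta(u,r)+b(r)$ with $b\in\mathbb L^2([0,\Delta])$, then $\mathcal Ky=K$ and $\mathcal Ty=\psi$.*

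### 3.3. Definition of the estimators.

Let $n\ge6$, $N=\lfloor n/6\rfloor$ and $k=\lceil N^{1/4}\rceil$. We split the sample into three parts, each made of two blocks of size $N$. To *clip* a number to an interval means to replace it by the nearest point of that interval.

3.3.1. *A noisy version of $\theta$.* We use two grids on $D$. The coarse grid cuts each side into $k$ equal intervals, and the fine grid cuts each side into $k^2$. For a function $h$ on $D$ or on one of its sides, $h_1$ and $h_2$ denote the step functions obtained by averaging $h$ over the coarse and the fine cells.

Let $q(r)=\int_{-d}^1p(u,r)\,du$. The functions $p$, $g$ and $q$ take their values in $[B_1^{-1},B_1]$, where $B_1=B^3e^B$.

Consider one part of the sample. From its first block, compute the histograms $\hat p_1,\hat g_1,\hat q_1,\hat g_2,\hat q_2$ estimating $p_1,g_1,q_1,g_2,q_2$. Each of them is a cell count divided by $N$ times the size of the cell. Clip them to $[B_1^{-1},B_1]$, and set
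$$\tilde p(u,r)=\hat p_1(u,r)\,\frac{\hat g_2(u)\hat q_2(r)}{\hat g_1(u)\hat q_1(r)}.$$
From the second block, compute the unclipped fine histograms $\bar p$ and $\bar g$ estimating $p_2$ and $g_2$. Finally, let
$$Y=\log\frac{\tilde p}{\hat g_2}+\frac{\bar p}{\tilde p}-\frac{\bar g}{\hat g_2}.$$

**Lemma 3.1.** *Under (A1)–(A3), we have $Y(u,r)=\theta(u,r)+\log\pi_2(r)+\varepsilon(u,r)+\xi(u,r)$, where:*

*1) $\mathbb E\|\varepsilon\|^2\lesssim1/n$;*

*2) $\mathbb E\langle\xi,h\rangle^2\lesssim\|h\|^2/n$ for every $h\in\mathbb L^2(D)$;*

*3) for a constant $v_0=v_0(B,d,\Delta)$,*
$$\sum_{m\ge1}\mathbb E\big(\|P_m\mathcal T\xi\|^2-v_0m/n\big)_+\lesssim1/n.$$

The three parts of the sample give three independent copies $Y^{(1)},Y^{(2)},Y^{(3)}$ of $Y$.

3.3.2. *Estimation of the shape of the hazard rate.* Consider the contrast and the penalty
$$\gamma_n(t)=\|t\|^2-2\langle t,\mathcal TY^{(1)}\rangle,\qquad\mathrm{pen}(m)=c_{\rm pen}\frac mn,\qquad c_{\rm pen}\ge8v_0.$$
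Let $\hat\psi_m$ minimize $\gamma_n$ over $S_m$, and let $\hat m$ minimize $\gamma_n(\hat\psi_m)+\mathrm{pen}(m)$ over $1\le m\le n$. We define $\hat\psi$ by clipping $\hat\psi_{\hat m}$ to $[-2\log B,2\log B]$.

The function $\Gamma(x)=\int_0^xe^\psi=\Lambda(x)/c$ is estimated by
$$\hat\Gamma(x)=\int_0^xe^{\hat\psi}\big(1+\mathcal TY^{(2)}-\hat\psi\big).$$

3.3.3. *Estimation of the level.* Put $V=\Pi\Gamma$ and $\hat V=\Pi\hat\Gamma$. The level $c$ satisfies $\Pi K=cV$. When $\hat V\ne0$, this suggests the estimator
$$\check c=\langle\hat V,\mathcal KY^{(3)}\rangle/\|\hat V\|^2.$$

When $\hat V$ is too small, we use instead the deaths that occur just after inclusion. Let $s_n=n^{-\beta/(2\beta+1)}$ and $r_n=\Delta n^{-1/(2\beta+1)}$, and put
$$\tilde c=\frac{\sum_i\delta_i\mathbb 1\{0<U_i\le1,\ R_i\le r_n\}}{r_n\sum_i\mathbb 1\{0<U_i\le1\}e^{\hat\psi(U_i)}},$$
where the sums run over the third part of the sample and $0/0=1$.

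We take $\check c$ if $\|\hat V\|\ge1/(\sqrt n\,s_n)$ and $\tilde c$ otherwise, and we clip the result to $[B^{-1},B]$. This defines $\hat c$. The final estimators are
$$\hat\lambda=\hat c\,e^{\hat\psi},\qquad\hat F=1-\exp(-\hat c\,\hat\Gamma_+),\qquad\hat f=\hat\lambda(1-\hat F).$$
They do not use the censoring times at all.

### 3.4. MISE bounds for the adaptive estimators.

Set
$$\rho_n(\kappa)=\min\Big\{n^{-2\beta/(2\beta+1)},\ \frac1{n\kappa^2}\Big\}.$$

**Theorem 3.1.** *In the time-window study, assume (1) and (A1)–(A3). Then, for all $n\ge6$,*
$$\mathbb E\|\hat\psi-\psi\|^2\lesssim\mathcal O_n:=\min_{1\le m\le n}\Big(\|\log\lambda-P_m\log\lambda\|^2+\frac mn\Big),\tag{4}$$
$$\mathbb E\|\hat\lambda-\lambda\|^2+\mathbb E\|\hat f-f\|^2\lesssim\mathcal O_n+\rho_n(\kappa(\lambda)),\tag{5}$$
$$\sup_{0\le x\le1}\mathbb E\big(\hat F(x)-F(x)\big)^2\lesssim\rho_n(\kappa(\lambda)).\tag{6}$$

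For $\alpha\ge1$ and $L\ge2$, let $\mathcal P(\alpha,L,\kappa)$ be the set of models satisfying (1) and (A1)–(A3) for which $\kappa(\lambda)\ge\kappa$ and the Hölder norm of order $\alpha$ of $\lambda$ on $[0,1+\Delta]$ is at most $L$.

**Theorem 3.2.** *Let $\alpha\ge1$ and $L\ge2$. There is $\kappa_0>0$ such that, for all $n\ge6$ and $0\le\kappa\le\kappa_0$,*
$$\inf_{\lambda^*}\sup_{\mathcal P(\alpha,L,\kappa)}\mathbb E\|\lambda^*-\lambda\|^2\asymp\inf_{f^*}\sup_{\mathcal P(\alpha,L,\kappa)}\mathbb E\|f^*-f\|^2\asymp n^{-2\alpha/(2\alpha+1)}+\rho_n(\kappa),$$
$$\inf_{F^*}\sup_{\mathcal P(\alpha,L,\kappa)}\ \sup_{0\le x\le1}\mathbb E\big(F^*(x)-F(x)\big)^2\asymp\rho_n(\kappa).$$
*The infima are over all estimators. The number $\kappa_0$ and the implied constants depend only on $\alpha,L,B,d,\Delta$. The estimators $\hat\lambda$, $\hat f$ and $\hat F$, which do not use $\alpha$, $L$ or $\kappa$, attain these rates.*

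For $\beta=0$, the rate of independent censoring is thus retained exactly when $\kappa$ is at least of order $n^{-1/(4\alpha+2)}$. Uniformly consistent estimation is possible exactly when $\sqrt n\,\kappa\to\infty$. For $\beta=1$, the exponential laws become identifiable too, but the minimax squared error for $F$ near them is $n^{-2/3}$ instead of $n^{-1}$.

**Remark 3.1.** Suppose that there is a second cause of censoring, acting independently at an unknown age-specific rate $\nu$ with $0\le\nu\le B$. The right-hand side of (1) becomes $\pi(R)\exp(-\int_A^{A+R}\nu)$, and (3) holds with $\Lambda(x)+\int_0^x\nu$ in place of $\Lambda(x)$. The proof of (4) never uses the relation $\Lambda'=\lambda$. Hence (4) remains valid with $B_1=B^3e^{2B}$, and the hazard is still estimated at the usual rate up to a factor. That factor is in general not determined by the law of $(\sigma,\delta,\delta R)$, since the triple $(s\lambda,\nu+(1-s)\lambda,\pi/s)$ gives the same law for every admissible $s$.

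We do not treat $\alpha<1$, and we make no claim about optimal constants.

## 4. An example

Consider a time-window study satisfying (A1), with the Gompertz hazard $\lambda(x)=\lambda_0e^{sx}$. Each individual is followed until death with probability $\pi_0<1$, independently of everything else. Otherwise, he or she leaves at time $C=(1-\epsilon)R$. Condition (1) holds with $\pi\equiv\pi_0$, and (A2)–(A3) hold with $\beta=0$ for $B$ large enough.

Let $\Phi(x)$ be the probability of being at risk at age $x$, and let $\Phi_0(x)$ be the same probability without censoring. The recorded deaths have age density $\pi_0\lambda\Phi_0$. Estimators built on the Nelson–Aalen process, such as those of [BCG], therefore target $\pi_0\lambda\Phi_0/\Phi$. As $\epsilon\to0$, this tends to $\pi_0\lambda$.

For our estimator, $\log\lambda$ belongs to $S_2$, so that $\mathcal O_n\le2/n$. The function $x^2$ is at squared distance $1/80$ from the multiples of $x$, which gives
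$$\kappa(\lambda)=\frac{\lambda_0|s|}{8\sqrt5}+O(s^2)\qquad\text{as }s\to0.$$
By (5), the MISE of $\hat\lambda$ is of order at most $1/n$ for each fixed $s\ne0$, and at most $\min\{1,1/(ns^2)\}$ for small $s$. The estimator uses neither the Gompertz form nor the dropout mechanism.

## 5. Proofs

### 5.1. Proof of Theorem 2.1.

*Proof of 1).* Let $(f^*,\pi^*)$ give the same law to $(A,\delta,\delta R)$. Put $\ell=\log(f^*/f)$, which is continuous, and $h=\Lambda^*-\Lambda$, which is continuously differentiable.

By (2) and Fubini's theorem, for a.e. $r\in(0,\Delta)$ we have $\pi^*(r)>0$ and
$$\ell(a+r)+h(a)=\log\big(\pi(r)/\pi^*(r)\big)\tag{7}$$
for $G$-almost every $a$. By continuity, (7) then holds for every $a\in I$. By continuity again, the left-hand side of (7) is constant in $a\in I$ for every $r\in(0,\Delta)$. Hence $\ell$ is differentiable on $(a_0,a_1+\Delta)$, and
$$\ell'(a+r)=-h'(a)\qquad(a\in I,\ 0<r<\Delta).$$

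If $a,a'\in I$ and $|a-a'|<\Delta$, we can choose $r,r'\in(0,\Delta)$ with $a+r=a'+r'$, so that $h'(a)=h'(a')$. Therefore $h'$ equals a constant $t$ on $I$, and $\ell'=-t$ on $(a_0,a_1+\Delta)$.

On $I$, it follows that $\lambda^*-\lambda=t$ and that $\lambda^*/\lambda=e^{\ell+h}$ equals a constant $s$. Thus $(s-1)\lambda=t$ on $I$. Since $\lambda$ is not constant there, $s=1$ and $t=0$.

Consequently, $\ell$ equals a constant $\ell_0$ on $(a_0,a_1+\Delta)$, and $\bar F^*=e^{\ell_0}\bar F$ on $I$. Integrating $f^*=e^{\ell_0}f$ extends the last identity to $(a_0,a_1+\Delta)$, so that $\lambda^*=\lambda$ on this interval. Finally, (7) gives $\pi^*=\pi$ a.e. on $(0,\Delta)$.

*Proof of 2).* On $(a_0,a_1+\Delta]$, put $f_t(x)=(1+t/\lambda_0)e^{-t(x-a_0)}f(x)$. For small $|t|$, its integral over this interval is less than $\bar F(a_0)$. We can thus extend it to a continuous positive density with $F_t(a_0)=F(a_0)$.

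On $[a_0,a_1]$, we have $\bar F_t(a)=e^{-t(a-a_0)}\bar F(a)$, and the hazard on $I$ is $\lambda_0+t$. Let $\pi_t(r)=\pi(r)e^{tr}/(1+t/\lambda_0)$, which is at most $1$ for small $|t|$. If the law of $\sigma$ is kept fixed, the measure (2) does not depend on $t$. $\square$

### 5.2. Proof of Proposition 3.1.

Boundedness follows from the Cauchy–Schwarz inequality and Fubini's theorem, since the map $(x,r)\mapsto(x-r,r)$ preserves Lebesgue measure.

The functions $\omega$ and $\eta$ are probability densities which vanish at the ends of their intervals. Put $\bar\lambda=\int_0^1\omega\Lambda'$ and $Q(r)=\int_0^1(\log\lambda-\Lambda)(a+r)\,\omega(a)\,da$. Using an integration by parts for the second identity, we have
$$\int_0^1y(a,r)\omega(a)\,da=b(r)+Q(r)+\int_0^1\Lambda\omega,\qquad\int_0^1y(a,r)\omega'(a)\,da=-Q'(r)-\bar\lambda.$$
Moreover, $Q(0)+\int_0^1\Lambda\omega=\log c$. With $\chi=\psi-K$, we obtain
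$$z(u,r)=\theta(u,r)-\log c+\bar\lambda r=\chi(u_++r)+K(u_+).$$
In particular, $z_0=\chi$ on $[0,\Delta]$, because $K(0)=0$.

Now put $M(a)=\int_0^\Delta\chi(a+r)\eta(r)\,dr$. Then
$$\int_0^\Delta[z(x,r)-z_0(r)]\eta(r)\,dr=K(x)+M(x)-M(0),\qquad\int_0^\Delta z(a,r)\eta'(r)\,dr=-M'(a).$$
Hence $\mathcal Ky=K$. In both cases of the definition of $\mathcal T$, the term added to $\mathcal Ky(x)$ equals $\chi(x)$. Therefore $\mathcal Ty=K+\chi=\psi$. $\square$

### 5.3. Proof of Lemma 3.1.

Let $\Upsilon(t)=t-1-\log t$. The decomposition holds with
$$\xi=\frac{\bar p-p_2}{\tilde p}-\frac{\bar g-g_2}{\hat g_2},\qquad\varepsilon=\log\frac{p_2}{g_2\pi_2e^\theta}+\Upsilon\Big(\frac{p_2}{\tilde p}\Big)-\Upsilon\Big(\frac{g_2}{\hat g_2}\Big).$$

*Proof of 1).* The function $\theta$ is Lipschitz on $D$, and the cells are products of intervals. Hence $p_2=g_2\pi_2e^{\theta+O(k^{-2})}$, and the first term of $\varepsilon$ is $O(n^{-1/2})$. The arguments of $\Upsilon$ stay in a fixed compact subset of $(0,\infty)$, on which $0\le\Upsilon(t)\lesssim(t-1)^2$. It is therefore enough to show that, at each point,
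$$\mathbb E(\tilde p-p_2)^4+\mathbb E(\hat g_2-g_2)^4\lesssim1/n.\tag{8}$$

By (3),
$$\frac{p(u,r)}{g(u)q(r)}=\frac{e^{\theta(u,r)}}{\int_{-d}^1g(u')e^{\theta(u',r)}du'},$$
and the logarithm of this function is Lipschitz. Thus, for $j=1,2$, the ratio $p_j/(g_jq_j)$ differs from it by a factor $e^{O(k^{-j})}$. This gives
$$p_2=p_1\frac{g_2q_2}{g_1q_1}+O(k^{-1}).\tag{9}$$

A binomial variable with mean $\mu$ has fourth central moment at most $3\mu^2+\mu$. The five histograms in $\tilde p$ use cells of size $\gtrsim k^{-2}\gtrsim N^{-1/2}$. Each of them therefore has fourth central moment $O(1/N)$, and clipping can only reduce its error. Finally, $\tilde p$ is a Lipschitz function of the five clipped values. Together with (9) and $k^{-4}\le1/N$, this proves (8).

*Proof of 2).* We condition on the first block. The functions $\tilde p$ and $\hat g_2$ are constant on the fine cells. Hence $\langle\xi,h\rangle$ is the centred mean, over the second block, of
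$$W_h=\delta\,\mathbb 1\{(U,R)\in D\}\frac{h_2(U,R)}{\tilde p(U,R)}-\frac{\mathbb 1\{U\le1\}}{\hat g_2(U)}\int_0^\Delta h_2(U,r)\,dr.$$
Since $p$ and $g$ are bounded and the denominators are bounded below, $\mathbb EW_h^2\lesssim\|h_2\|^2\le\|h\|^2$. This proves 2). A fine cell has area of order $k^{-4}$, so we also have
$$|W_h|\lesssim\|h_2\|_\infty\lesssim\sqrt N\,\|h\|.$$

*Proof of 3).* We use the integrated form of the inequality of Talagrand (1996), as in Section 6.3 of [BCG]. Let $\nu_N$ be the centred empirical mean of $N$ i.i.d. observations, indexed by a countable class of functions. Suppose that these functions are bounded by $M_1$ and have variance at most $v$, and that $\mathbb E\sup|\nu_N|\le H$. Then, for universal positive constants $C_0$ and $c_0$,
$$\mathbb E\big(\sup\nu_N^2-4H^2\big)_+\le C_0\Big(\frac vNe^{-c_0NH^2/v}+\frac{M_1^2}{N^2}e^{-c_0NH/M_1}\Big).$$

We apply this, conditionally on the first block, to the functions $W_{\mathcal T^*t}$. Here $\mathcal T^*$ is the adjoint of $\mathcal T$, and $t$ runs over a countable dense subset of the unit ball of $S_m$. The supremum of $|\nu_N|$ is then $\|P_m\mathcal T\xi\|$.

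By the bounds above, we may take for $v$ a constant, and for $M_1$ a constant times $\sqrt N$. Expanding in an orthonormal basis of $S_m$ shows that $H^2=vm/N$ is admissible. The right-hand side is then $O\big(N^{-1}(e^{-c_0m}+e^{-c'\sqrt m})\big)$ for a constant $c'>0$, and this is summable in $m$. Since $n\le12N$, we can take $v_0=48v$. $\square$

### 5.4. Proof of Theorem 3.1.

Write $e^{(j)}=\varepsilon^{(j)}+\xi^{(j)}$. By Proposition 3.1 and Lemma 3.1,
$$\mathcal TY^{(j)}=\psi+\mathcal Te^{(j)},\qquad\mathcal KY^{(j)}=K+\mathcal Ke^{(j)}.$$
Moreover, every random function $t$ which is independent of the $j$th part of the sample satisfies
$$\mathbb E\langle t,\mathcal Te^{(j)}\rangle^2+\mathbb E\langle t,\mathcal Ke^{(j)}\rangle^2\lesssim\mathbb E\|t\|^2/n.\tag{10}$$

*Step 1: Model selection.* Let
$$\Omega=\|\mathcal T\varepsilon^{(1)}\|^2+\sum_{m\ge1}\big(\|P_m\mathcal T\xi^{(1)}\|^2-v_0m/n\big)_+,$$
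so that $\mathbb E\Omega\lesssim1/n$. Fix $m\le n$ and put $t=\hat\psi_{\hat m}-P_m\psi\in S_{m\vee\hat m}$. The definition of $\hat m$ gives
$$\|\hat\psi_{\hat m}-\psi\|^2\le\|\psi-P_m\psi\|^2+2\langle t,\mathcal Te^{(1)}\rangle+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
The scalar product satisfies
$$2\langle t,\mathcal Te^{(1)}\rangle\le\tfrac14\|t\|^2+8\|\mathcal T\varepsilon^{(1)}\|^2+8\|P_{m\vee\hat m}\mathcal T\xi^{(1)}\|^2\le\tfrac14\|t\|^2+8\Omega+\mathrm{pen}(m)+\mathrm{pen}(\hat m).$$
We have $\|t\|^2\le2\|\hat\psi_{\hat m}-\psi\|^2+2\|\psi-P_m\psi\|^2$. Also, clipping reduces the error, because $|\psi|\le2\log B$. Hence
$$\|\hat\psi-\psi\|^2\le3\|\psi-P_m\psi\|^2+4\,\mathrm{pen}(m)+16\Omega.$$
Since $S_m$ contains the constants, this proves (4).

The function $\psi$ is Lipschitz, and $\hat\psi-\psi$ is bounded. The choice $m=\lceil n^{1/3}\rceil$ therefore gives $\|\hat\psi-\psi\|^2\lesssim n^{-2/3}+\min(\Omega,1)$. As $\min(\Omega,1)^2\le\Omega$, we obtain
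$$\mathbb E\|\hat\psi-\psi\|^2\lesssim n^{-2/3},\qquad\mathbb E\|\hat\psi-\psi\|^4\lesssim n^{-1}.\tag{11}$$

*Step 2: The estimator $\hat\Gamma$.* We have
$$\hat\Gamma(x)-\Gamma(x)=\int_0^x\big[e^{\hat\psi}(1+\psi-\hat\psi)-e^\psi\big]+\big\langle\mathbb 1_{[0,x]}e^{\hat\psi},\mathcal Te^{(2)}\big\rangle.$$
By Taylor's formula, the first term is $O(\|\hat\psi-\psi\|^2)$. Thus (10) and (11) give
$$\sup_{0\le x\le1}\mathbb E\big(\hat\Gamma(x)-\Gamma(x)\big)^2\lesssim1/n,\qquad\mathbb E\|\hat V-V\|^2\lesssim1/n.\tag{12}$$

*Step 3: The estimator $\tilde c$.* Divide the numerator and the denominator of $\tilde c$ by $2Nr_n$, and call the results $\hat\mu_1$ and $\hat\mu_0$. Let $\mu_0=\int_0^1ge^\psi$, which is at least $B^{-3}$.

For $0<u\le1$ and $r\le r_n$, assumptions (A2) and (A3) give $p(u,r)=g(u)\lambda(u)+O(r_n^\beta)$. Hence $\mathbb E\hat\mu_1=c\mu_0+O(s_n)$. Moreover, $\mathrm{Var}(\hat\mu_1)\lesssim1/(nr_n)\lesssim s_n^2$.

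Conditioning on $\hat\psi$ and using (11), we also get $\mathbb E(\hat\mu_0-\mu_0)^2\lesssim n^{-2/3}\le s_n^2$.

After clipping, the error of $\tilde c$ is $O(|\hat\mu_1-c\mu_0|+|\hat\mu_0-\mu_0|)$. This is immediate if $\hat\mu_0\ge\mu_0/2$, and otherwise it holds because the error is bounded. The clipped version of $\tilde c$ therefore has mean squared error $O(s_n^2)$.

*Step 4: The estimator $\hat c$.* Since $\langle\hat V,K\rangle=\langle\hat V,\Pi K\rangle=c\langle\hat V,V\rangle$, we have, when $\hat V\ne0$,
$$|\check c-c|\le\frac\Xi{\|\hat V\|},\qquad\text{where }\ \Xi=c\|\hat V-V\|+\Big|\Big\langle\frac{\hat V}{\|\hat V\|},\mathcal Ke^{(3)}\Big\rangle\Big|.$$
Put $\Xi=0$ when $\hat V=0$. By (10) and (12), $\mathbb E\Xi^2\lesssim1/n$. The selection rule and Step 3 then give
$$\mathbb E(\hat c-c)^2\lesssim ns_n^2\,\mathbb E\Xi^2+s_n^2\lesssim s_n^2.$$

If $\|V\|<2/(\sqrt n\,s_n)$, this bound is also $O(1/(n\|V\|^2))$.

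Suppose now that $\|V\|\ge2/(\sqrt n\,s_n)$. On the event $\|\hat V-V\|\le\|V\|/2$, the rule selects $\check c$, and $|\hat c-c|\le2\Xi/\|V\|$. By (12), the complementary event has probability $O(1/(n\|V\|^2))$, and the error on it is at most $B$.

Since $\|V\|=\kappa(\lambda)/c$, we have shown in both cases that
$$\mathbb E(\hat c-c)^2\lesssim\rho_n(\kappa(\lambda)).\tag{13}$$

*Step 5: Conclusion.* At each point of $[0,1]$,
$$|\hat\lambda-\lambda|\lesssim|\hat c-c|+|\hat\psi-\psi|,\qquad|\hat F-F|\lesssim|\hat c-c|+|\hat\Gamma-\Gamma|,\qquad|\hat f-f|\lesssim|\hat\lambda-\lambda|+|\hat F-F|.$$
Moreover, $1/n\lesssim\rho_n(\kappa(\lambda))$, because $\kappa(\lambda)\le B$. Bounds (5) and (6) follow from (4), (12) and (13). $\square$

### 5.5. Proof of Theorem 3.2.

In this proof, constants may also depend on $\alpha$ and $L$. On $\mathcal P(\alpha,L,\kappa)$, the function $\log\lambda$ stays in a Hölder ball of order $\alpha$, so that $\mathcal O_n\lesssim n^{-2\alpha/(2\alpha+1)}$. The upper bounds thus follow from Theorem 3.1. We now prove the lower bounds.

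*Step 1: A submodel.* Take $g$ uniform on $[-d,1]$, $\pi=0$ beyond $\Delta$, and $C=\delta R$. An observation then reduces to $(U,\delta,\delta R)$.

On $\{\delta=1\}$, its density is $p$, which is bounded above and below on $D$. On $\{\delta=0\}$, its density is $g(u)-\int_0^\Delta p(u,r)\,dr$, which is at least $g(u)e^{-B}$. Two such models, with sub-densities $p$ and $p^*$, therefore satisfy, for one observation,
$$\chi^2(\mathbb P^*,\mathbb P)\lesssim\|p^*-p\|^2\lesssim\|\log(p^*/p)\|^2.\tag{14}$$
If this quantity is $O(1/n)$, the divergence between the laws of the $n$-samples is bounded.

We fix a smooth function $\zeta$ with compact support in $(0,1)$, such that $\|\zeta\|=1$ and $\int_0^1x\zeta(x)\,dx=0$.

*Step 2: The term $\rho_n(\kappa)$.* Let $t=c_1\sqrt{\rho_n(\kappa)}$, where $c_1\le\Delta$ is a small constant. Define
$$\Lambda(x)=x+\kappa\zeta(x),\qquad\Lambda^*=(1+t)\Lambda.$$
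Put $\pi=\pi^*=1$ on $(0,r_n]$, and
$$\pi(r)=e^{-tr},\qquad\pi^*(r)=(1+t)^{-1}\qquad\text{for }r_n<r\le\Delta.$$

On $(r_n,\Delta]$, both $1-\pi(r)$ and $1-\pi^*(r)$ are at most $t$, and $t\le\Delta s_n\le r^\beta$. Also, $\kappa(\lambda)=\kappa$ and $\kappa(\lambda^*)=(1+t)\kappa$. Both models thus belong to $\mathcal P(\alpha,L,\kappa)$ if $c_1$ and $\kappa_0$ are small enough.

For $r>r_n$, formula (3) gives
$$\log\frac{p^*(u,r)}{p(u,r)}=-t\kappa\big[\zeta(u_++r)-\zeta(u_+)\big].$$
For $r\le r_n$, this logarithm is $O(t)$. Since $ns_n^2r_n=\Delta$, inequality (14) yields
$$n\chi^2(\mathbb P^*,\mathbb P)\lesssim nt^2(\kappa^2+r_n)\le2c_1^2.$$

On the other hand, $\|\lambda^*-\lambda\|\ge\Lambda^*(1)-\Lambda(1)=t$, and
$$\|f^*-f\|\ge F^*(1)-F(1)=e^{-1}(1-e^{-t})\gtrsim t.$$
When two hypotheses have bounded $\chi^2$ divergence, the maximal quadratic risk is at least a constant times their squared separation (Tsybakov (2009), Theorem 2.2). All three minimax risks are therefore $\gtrsim\rho_n(\kappa)$.

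*Step 3: The term $n^{-2\alpha/(2\alpha+1)}$.* Take $\pi=1$ on $(0,\Delta]$ and $J=\lceil n^{1/(2\alpha+1)}\rceil$. For $\tau\in\{0,1\}^J$, put
$$\Lambda_\tau(x)=x+2\kappa_0\zeta(x)+c_2J^{-\alpha-1}\sum_{j=1}^J\tau_j\,\zeta(Jx-j+1).$$
If $\kappa_0$ and $c_2\le\kappa_0$ are small enough, all these models belong to $\mathcal P(\alpha,L,\kappa_0)\subset\mathcal P(\alpha,L,\kappa)$. Here the condition $\alpha\ge1$ ensures the Lipschitz bound in (A3).

Suppose that $\tau$ and $\tau'$ differ only in their $j$th coordinate. Then (14) gives $\chi^2\lesssim J^{-2\alpha-1}\le1/n$. On the interval $I_j=[(j-1)/J,j/J]$, the functions $\lambda_\tau$ and $f_\tau$ depend on $\tau$ only through $\tau_j$, and
$$\int_{I_j}(\lambda_\tau-\lambda_{\tau'})^2\gtrsim J^{-2\alpha-1}.$$
The function $F_\tau-F_{\tau'}$ vanishes at the ends of $I_j$. Poincaré's inequality thus gives
$$\int_{I_j}(f_\tau-f_{\tau'})^2\ge J^2\int_{I_j}(F_\tau-F_{\tau'})^2\gtrsim J^{-2\alpha-1}.$$

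Since neighbouring hypotheses have bounded divergence, Assouad's lemma (Tsybakov (2009), Theorem 2.12) shows that any estimator of $\tau$ has maximal expected Hamming loss $\gtrsim J$. The minimax risks for $\lambda$ and $f$ are therefore $\gtrsim J^{-2\alpha}\gtrsim n^{-2\alpha/(2\alpha+1)}$. Together with Step 2, this completes the proof. $\square$

## References

Barron, A.R., Birgé, L. & Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Brass, W. (1975). *Methods for Estimating Fertility and Mortality from Limited and Defective Data*. University of North Carolina, Chapel Hill.

[BCG] Brunel, E., Comte, F. & Guilloux, A. Adaptive nonparametric strategies for censored lifetimes with unknown sampling bias. Preprint.

Czado, C. & Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* **110**, 721–738.

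DeVore, R.A. & Lorentz, G.G. (1993). *Constructive Approximation*. Springer, Berlin.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154**, 1–15.

Heckman, J.J. & Honoré, B.E. (1989). The identifiability of the competing risks model. *Biometrika* **76**, 325–330.

Hill, K. (1987). Estimating census and death registration completeness. *Asian and Pacific Population Forum* **1**(3), 8–13.

Holford, T.R. (1983). The estimation of age, period and cohort effects for vital rates. *Biometrics* **39**, 311–324.

Keiding, N. (1990). Statistical inference in the Lexis diagram. *Philos. Trans. Roy. Soc. London Ser. A* **332**, 487–509.

Lee, Y.K., Mammen, E., Nielsen, J.P. & Park, B.U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* **43**, 620–651.

Lund, J. (2000). Sampling bias in population studies: how to use the Lexis diagram. *Scand. J. Statist.* **27**, 589–604.

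Mammen, E., Martínez-Miranda, M.D., Nielsen, J.P. & Vogt, M. (2021). Calendar effect and in-sample forecasting. *Insurance Math. Econom.* **96**, 31–52.

Peterson, A.V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* **73**, 11–13.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**, 505–563.

Tang, G., Little, R.J.A. & Raghunathan, T.E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* **90**, 747–764.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

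Zheng, M. & Klein, J.P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82**, 127–138.
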